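# A sharp error bound for the Legendre pseudospectral method in continuous-time fractional programming with ordinary or Caputo dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Legendre pseudospectral method for minimizing a ratio of two integrals subject to a nonlinear control system. Yang, Noori Skandari and Zhang proved its convergence for ordinary dynamics, without a rate, assuming that a subsequence of the discrete controls and state derivatives converges uniformly. We replace this assumption by a growth condition, and we allow Caputo dynamics of any constant orders $\gamma_i\in(0,1]$. We suppose only that the data are Lipschitz, that the denominator has a positive lower bound, and that some minimizing sequence of controls is uniformly bounded. For degree $N$ and tolerance $\delta\ge C_0N^{-\kappa}$, every global discrete minimizer has cost error $O(\delta+N^{-\kappa}(1+\|\tilde u\|_2))$ once this quantity is small, where $\tilde u$ is its piecewise constant control. Here $\kappa=\min_i\kappa(\gamma_i)$, with $\kappa(1)=1$ and $\kappa(\gamma)=\min\{\gamma,\frac52-2\gamma\}$ for $\gamma<1$. Nothing has to be assumed about the discrete solutions when the control set is bounded. The same holds, with error $O(\delta+N^{-1/2})$, for linearly coercive problems with ordinary dynamics and a uniformly positive integrand in the denominator. Finally, for each order we give an example showing that the exponent and the growth condition are sharp.

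*2020 Mathematics Subject Classification.* 49M25; 65M70; 90C32; 26A33.

*Keywords.* Continuous-time fractional programming, Legendre pseudospectral method, Caputo derivative, Rate of convergence.

## 1. Introduction

A fractional programming problem asks for the least value of a quotient. When the quotient consists of two integrals taken along the trajectories of a nonlinear control system, one speaks of a continuous-time nonlinear fractional programming (CTNFP) problem. The classical treatment of quotients is the parametric method of Dinkelbach [5]. Yang, Noori Skandari and Zhang [19] instead turned the two integrals into states and discretized the result by the Legendre pseudospectral method [6].

Their main result [19, Theorem 6.1] says that a limit of discrete optimal solutions is optimal. Like the analysis of Gong et al. [8], it uses Polak's relaxation of the constraints [14]. It gives no rate, and it requires a subsequence of the discrete controls and state derivatives to converge uniformly [19, Assumption 1]. The extension to dynamics of fractional order is proposed in [19] as future work.

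Rates are known under structural hypotheses. Kang [11] removed the assumption on cluster points for feedback linearizable systems with smooth solutions, by adding bounds on spectral coefficients to the discrete problem. Hager et al. [9] obtained rates for local minimizers of Gauss collocation, assuming $H^2$ states and costates, a strongly convex Hamiltonian and a small Jacobian. For fractional orders, Jiao, Wang and Huang [10] computed the Caputo differentiation matrices at Lobatto points and their inverses. Tang, Shi and Wang [18] developed pseudospectral methods for fractional-order optimal control. The recent error bound of Ameen et al. [2, Theorem 4.1] concerns Caputo equations without control, and needs a regular solution and a small Lipschitz constant.

The purpose of this paper is to determine what the method of [19] achieves for Lipschitz data alone. Under hypotheses (H1)–(H3) below, and for tolerances $C_0N^{-\kappa}\le\delta_N\to0$, we prove the following.

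* Assumption 1 of [19] can be replaced by the condition that the discrete controls are $o(N^\kappa)$ in mean square. We obtain an error bound, for ordinary dynamics and for Caputo dynamics of all constant orders in $(0,1)$ (Theorem 6.2).
* For a bounded control set, the cost error is $O(\delta_N+N^{-\kappa})$ with no condition on the discrete solutions. For ordinary dynamics and unbounded controls, a coercivity condition on the data gives $O(\delta_N+N^{-1/2})$ (Theorem 6.4).
* The exponent $\kappa$ cannot be increased, and $o(N^\kappa)$ cannot be weakened to $O(N^\kappa)$. With no restriction at all, the discrete problem of [19] can be unbounded below for every large $N$ (Theorem 7.1).

The exponent equals the order $\gamma$ up to $\gamma=5/6$. It then decreases towards $1/2$, and jumps to $1$ at $\gamma=1$. To our knowledge, these rates are new. They are worst-case rates, and smooth problems may converge faster.

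Section 2 states the problem, and Section 3 removes the quotient. Section 4 describes the method and proves the basic estimate. Feasibility is treated in Section 5 and convergence in Section 6. Section 7 contains the example, and Section 8 concludes.

## 2. Problem statement

For $0<\gamma\le1$, the Riemann–Liouville integral and the Caputo derivative are
$$I^\gamma e(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}e(s)\,ds,\qquad D^\gamma=I^{1-\gamma}\frac d{dt},$$
where $I^0$ is the identity. We scale the time interval to $[0,1]$ and consider the CTNFP problem
$$\text{Minimize}\quad J(u)=\frac{\int_0^1f(t,x(t),u(t))\,dt}{\int_0^1g(t,x(t),u(t))\,dt}\tag{1}$$
$$\text{subject to}\quad D^{\gamma_i}x_i(t)=h_i(t,x(t),u(t)),\quad i=1,\dots,n,\tag{2}$$
$$x(0)=\alpha,\qquad u(t)\in U.\tag{3}$$
Here $\gamma_i\in(0,1]$, and $U\subset\mathbb R^m$ is closed and nonempty. The state equation is understood as $x_i=\alpha_i+I^{\gamma_i}h_i(\cdot,x,u)$. A control is admissible if it is a bounded measurable map from $[0,1]$ to $U$. Let $J^*$ be the infimum of $J$ over admissible controls. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. Throughout, we assume:

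**(H1)** $f$, $g$ and $h$ are Lipschitz on $[0,1]\times\mathbb R^n\times U$.

**(H2)** The denominator in (1) is at least $\varepsilon>0$ for every admissible control.

**(H3)** For some $R_0<\infty$, $J^*$ is also the infimum over admissible controls with $|u|\le R_0$.

Hypothesis (H3) holds if $U$ is bounded or if an optimal admissible control exists. The setting of [19] is the case where all $\gamma_i=1$, $U=\mathbb R^m$, and an optimal control exists. Define
$$\kappa(\gamma)=\begin{cases}\gamma,&0<\gamma\le5/6,\\ \frac52-2\gamma,&5/6<\gamma<1,\\ 1,&\gamma=1,\end{cases}\qquad\kappa=\min_i\kappa(\gamma_i).\tag{4}$$

The positive constants $c,C$ may change from line to line and depend only on the data of the continuous problem. We write $a\asymp b$ if $cb\le a\le Cb$. The degree $N$ is always at least a threshold $N_0$ that also depends only on these data.

## 3. Converting the CTNFP problem into a form without a quotient

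Following [19], we introduce states $y,z$ with $\dot y=f$, $\dot z=g$ and $y(0)=z(0)=0$. Then $J(u)$ is the unique $\lambda$ with $y(1)-\lambda z(1)=0$. Put
$$\mathbf x=(x,y,z),\quad\mathbf a=(\alpha,0,0),\quad\Phi(t,\mathbf x,u)=(h,f,g)(t,x,u),\quad\gamma_{n+1}=\gamma_{n+2}=1.$$
Let $\mathcal I$ act as $I^{\gamma_i}$ on the $i$th component. The trajectory $\mathbf x[u]$ is the fixed point of
$$\mathcal V_u\mathbf w=\mathbf a+\mathcal I\,\Phi(\cdot,\mathbf w,u).$$

**Lemma 3.1.** *There is $\beta>0$ such that, for every admissible $u$ and $1\le p\le\infty$, the map $\mathcal V_u$ is a contraction with constant $1/2$ in the norm $\|\mathbf w\|_{p,\beta}=\|e^{-\beta t}\mathbf w\|_p$. Moreover,*
$$\|\mathbf w-\mathbf x[u]\|_p\le C\|\mathbf w-\mathcal V_u\mathbf w\|_p,\tag{5}$$
$$\|\mathbf x[u]\|_p\le C(1+\|u\|_p),\qquad\|\mathbf x[u]-\mathbf x[u']\|_p\le C\|u-u'\|_p.\tag{6}$$
*If $|u|\le R_0$, then $|\mathbf x[u](t)-\mathbf x[u](s)|\le C|t-s|^\kappa$.*

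*Proof.* By Young's inequality, $I^\gamma$ has norm at most $\beta^{-\gamma}$ in the weighted space. For large $\beta$ this gives the contraction property, and hence (5). Taking $\mathbf w=0$ and $\mathbf w=\mathbf x[u']$ in (5) gives (6). Finally, $I^{\gamma_i}$ maps $L^\infty$ boundedly into $C^{0,\gamma_i}$, and $\gamma_i\ge\kappa$. □

## 4. Legendre pseudospectral method

Let $\mathbb P_N$ denote the polynomials of degree at most $N$. Let $P_j$ be the Legendre polynomial on $[0,1]$ with $P_j(1)=1$, and put
$$P=P_N,\quad\nu=N(N+1),\quad\sigma(t)=t(1-t),\quad\omega=\sigma P'.$$
Then
$$\omega'=-\nu P,\qquad\omega=\frac{\nu}{2(2N+1)}(P_{N-1}-P_{N+1}).\tag{7}$$
The Legendre–Gauss–Lobatto (LGL) nodes $0=t_0<\dots<t_N=1$ are the zeros of $\omega$. With the weights $w_k=1/(\nu P(t_k)^2)$, the quadrature error
$$E(\varphi)=\int_0^1\varphi\,dt-\sum_{k=0}^Nw_k\varphi(t_k)$$
vanishes on $\mathbb P_{2N-1}$.

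Fix a tolerance $\delta\ge0$ and a control bound $R\in(0,\infty]$. The discrete-time (DT) problem has unknowns $\mathbf X=(X,Y,Z)\in\mathbb P_N^{\,n+2}$, $\bar u=(\bar u_0,\dots,\bar u_N)$ and $\lambda\in\mathbb R$:
$$\text{Minimize}\quad\lambda\tag{8}$$
$$\text{subject to}\quad|D^{\gamma_i}\mathbf X_i(t_k)-\Phi_i(t_k,\mathbf X(t_k),\bar u_k)|\le2\delta,\tag{9}$$
$$|\mathbf X(0)-\mathbf a|\le\delta,\quad|Y(1)-\lambda Z(1)|\le\delta,\quad\bar u_k\in U,\quad|\bar u_k|\le R.\tag{10}$$
Constraint (9) is imposed for $0\le k\le N$ if $\gamma_i=1$, and for $1\le k\le N$ if $\gamma_i<1$. In the second case the node $t_0$ is omitted, as in [10], because the Caputo derivative of every polynomial vanishes there. We denote the infimum of (8)–(10) by $\lambda_N^*$.

When all orders are one, $U=\mathbb R^m$, $R=\infty$ and $\delta=(N-1)^{3/2-q}$ with $q\ge2$, this is problem (36)–(41) of [19]. The factor 2 in (9) comes from the change of interval.

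We use the following classical facts [17, Theorems 7.3.1, 7.3.3, 8.9.1 and §15.3]. The values $P(t_k)$ alternate in sign, and $|P(t_k)|$ increases as $t_k$ moves away from $1/2$. Also,
$$t_k=1-t_{N-k}\asymp\frac{k^2}{N^2},\qquad w_k\asymp\frac{\sqrt{\sigma(t_k)}}N+\frac1{N^2},\qquad|P|\le CN^{-1/2}\sigma^{-1/4}.\tag{11}$$
Thus the weights are unimodal, are $O(1/N)$, and sum to one. Consequently,
$$\sum_k|w_{k+1}-w_k|\le\frac CN,\quad\sum_k|\sqrt{w_{k+1}}-\sqrt{w_k}|\le\frac C{\sqrt N},\quad\sum_k\sqrt{w_k}\ge c\sqrt N.\tag{12}$$

Divide $[0,1]$ into consecutive cells $\Delta_0,\dots,\Delta_N$ of lengths $w_0,\dots,w_N$. The Chebyshev–Markov–Stieltjes inequalities [12, Chapter IV] state that $\sum_{j<k}w_j\le t_k\le\sum_{j\le k}w_j$, so $t_k\in\Delta_k$. Since $|\sigma(t)-\sigma(t_k)|\le w_k$ on $\Delta_k$, (11) gives
$$w_k^2\asymp N^{-2}\sigma(t)+N^{-4},\qquad t\in\Delta_k.\tag{13}$$
For a sequence $v=(v_k)$, let $\tilde v$ be the step function equal to $v_k$ on $\Delta_k$. For a continuous function $\varphi$, let $\tilde\varphi$ be the step function of its nodal values. The step function of $\bar u$ is an admissible control, written $\tilde u$.

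Let $\hat W_j$ be the coefficients of $W$ in the orthonormal basis $\sqrt{2j+1}\,P_j$. For $W\in H^1(0,1)$ put
$$|W|_*^2=\int_0^1\sigma W'^2\,dt=\sum_jj(j+1)\hat W_j^2.$$
If $W\in\mathbb P_N$, then $\|W'\|_2\le CN|W|_*$. Indeed, the $(N+1)$-point Gauss rule computes both squared norms exactly, and $\sigma\ge cN^{-2}$ at its nodes. By (13),
$$\|\tilde W-W\|_2^2\le\sum_kw_k^2\int_{\Delta_k}W'^2\,dt\le CN^{-2}|W|_*^2,\qquad W\in\mathbb P_N.\tag{14}$$

The first lemma is essentially known; see [10] for (i) and [1] for the condition in (ii).

**Lemma 4.1.** *(i) Let $0<\gamma\le1$. For given $X(0)$ and $v_1,\dots,v_N$, exactly one $X\in\mathbb P_N$ satisfies $D^\gamma X(t_k)=v_k$ for $1\le k\le N$. It has $D^\gamma X=t^{-\gamma}Q$, where $Q\in\mathbb P_N$, $Q(0)=0$ and*
$$Q=\omega S,\qquad S(t)=\sum_{j=1}^N\frac{w_jP(t_j)\,t_j^\gamma v_j}{t_j-t}.\tag{15}$$

*(ii) The numbers $v_0,\dots,v_N$ are the nodal values of $X'$ for some $X\in\mathbb P_N$ if and only if $\ell(v)=0$, where*
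$$\ell(v)=\frac{\sum_k(-1)^k\sqrt{w_k}\,v_k}{\sum_k\sqrt{w_k}}.$$
*Moreover, $|\ell(v)|\le C\|\tilde v\|_2$ for every $v$.*

*Proof.* For $j\ge1$, the operator $t^\gamma D^\gamma$ multiplies $t^j$ by $j!/\Gamma(j+1-\gamma)$. It is therefore a bijection of the polynomials in $\mathbb P_N$ that vanish at 0. Formula (15) is Lagrange's formula, because $1/\omega'(t_j)=-w_jP(t_j)$.

The coefficient of $t^N$ in the interpolant of $v$ is a nonzero multiple of $\sum_kw_kP(t_k)v_k$, and $w_kP(t_k)=(-1)^{N-k}\sqrt{w_k/\nu}$. This proves the criterion in (ii). The bound follows from (12) and the Cauchy–Schwarz inequality. □

Next we need the classical kernel of the quadrature error (see [7]), with a bound that is uniform up to the ends of the interval. For real $\zeta\notin[0,1]$, write $s=\operatorname{dist}(\zeta,[0,1])=\sinh^2(\xi/2)$ with $\xi>0$, and put
$$K(\zeta)=\int_0^1\frac{\omega(t)}{\zeta-t}\,dt.$$

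**Lemma 4.2.** *For $G\in\mathbb P_{2N}$,*
$$E\Big(\frac{G(t)}{\zeta-t}\Big)=\frac{G(\zeta)K(\zeta)}{\omega(\zeta)}.\tag{16}$$
*For $Q\in\mathbb P_N$ and $s>0$, we have $E(Q(t)^2/(t+s))\le0$. With $M=\lfloor N/2\rfloor$ and $-1<a\le1$,*
$$\int_{\mathbb R\setminus[0,1]}s^ae^{(M+1)\xi}|K(\zeta)|\,d\zeta\le C_aN^{-2a-2}.\tag{17}$$

*Proof.* Since $(G(t)-G(\zeta))/(\zeta-t)\in\mathbb P_{2N-1}$, the left side of (16) equals $G(\zeta)E(1/(\zeta-t))$. The choice $G=\omega$ identifies the last factor as $K(\zeta)/\omega(\zeta)$.

For $\zeta>1$, Neumann's formula and an integral representation of the Legendre function of the second kind [13, Chapter 7] give
$$\int_0^1\frac{P_j(t)}{\zeta-t}\,dt=2\int_\xi^\infty\frac{e^{-(j+1/2)\theta}}{\sqrt{2\cosh\theta-2\cosh\xi}}\,d\theta.$$
Using (7) and integrating by parts, we get
$$K(\zeta)=\nu\int_\xi^\infty\sqrt{2\cosh\theta-2\cosh\xi}\;e^{-(N+1/2)\theta}\,d\theta.$$
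The square root is at most $e^{\theta/2}(1-e^{-\theta})$. Hence
$$0<K(\zeta)\le(N+1)e^{-N\xi}-Ne^{-(N+1)\xi}\le(1+N\xi)e^{-N\xi}.$$
As $\omega(\zeta)<0$ for $\zeta>1$, (16) gives $E(Q^2/(\zeta-t))\le0$. The reflection $t\mapsto1-t$ gives the second assertion, and the same bound for $|K|$ when $\zeta<0$. Finally, $s^a\,ds\le C_a\xi^{2a+1}e^{2\xi}\,d\xi$, and (17) follows for $N\ge12$. □

The following estimate is the basis of all our error bounds. It requires no regularity of the sequence $v$.

**Lemma 4.3.** *Let $0<\gamma\le1$, $X\in\mathbb P_N$ and $v_k=D^\gamma X(t_k)$, except that $v_0$ may be arbitrary if $\gamma<1$. Then*
$$\|\tilde X-X\|_2+\|X-X(0)-I^\gamma\tilde v\|_2\le CN^{-\kappa(\gamma)}\|\tilde v\|_2.\tag{18}$$
*If $\gamma=1$, the left side is also at most $CN^{-1/2}\|\tilde v\|_1$.*

*Proof.* We may assume $X(0)=0$. In Steps 1–3, let $\gamma<1$ and $\|\tilde v\|_2\le1$, and write $\psi=D^\gamma X=t^{-\gamma}Q$. Then $X=I^\gamma\psi$.

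*Step 1: the high modes.* We have
$$t^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{s^{-\gamma}}{t+s}\,ds.$$
Since $Q(0)=0$, the sign assertion of Lemma 4.2 gives
$$\int_0^1\sigma^\gamma\psi^2\,dt\le\int_0^1t^{-\gamma}Q^2\,dt\le\sum_{k=1}^Nw_kt_k^\gamma v_k^2\le1.\tag{19}$$

Let $I_-^\gamma$ be the adjoint of $I^\gamma$. For $-1<\mu<1$, consider the generalized Jacobi functions [4, 20]
$$\phi_j^\mu(t)=\frac{\sqrt{2j+1}\;j!}{\Gamma(j+1+\mu)}(1-t)^\mu P_j^{(\mu,-\mu)}(2t-1).$$
Termwise integration and differentiation in powers of $1-t$ give
$$I_-^\gamma(\sqrt{2j+1}\,P_j)=\phi_j^\gamma,\qquad(\phi_j^\gamma)'=-\phi_j^{\gamma-1}.$$
The orthogonality of the Jacobi polynomials reads
$$\int_0^1\sigma^{-\mu}\phi_i^\mu\phi_j^\mu\,dt=0\quad(i\ne j),\qquad\int_0^1\sigma^{-\mu}(\phi_j^\mu)^2\,dt=\frac{\Gamma(j+1-\mu)}{\Gamma(j+1+\mu)}\asymp(j+1)^{-2\mu}.\tag{20}$$
If $W=I^\gamma e$, then $\hat W_j=\int_0^1e\phi_j^\gamma\,dt$. Bessel's inequality therefore yields
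$$\sum_j(j+1)^{2\gamma}\hat W_j^2\le C\int_0^1\sigma^\gamma e^2\,dt.$$

Take $e=\psi$. By (19), $|X|_*\le CN^{1-\gamma}$, so (14) gives $\|\tilde X-X\|_2\le CN^{-\gamma}$. Next take $e=\psi-\tilde v$. The part of $X-I^\gamma\tilde v$ orthogonal to $\mathbb P_M$ then has norm at most $CN^{-\gamma}$.

*Step 2: the low modes.* Let $\chi\in\mathbb P_M$ with $\|\chi\|_2=1$, so that $\|\chi\|_\infty\le M+1$. Put
$$\phi=I_-^\gamma\chi=(1-t)^\gamma r(t),\qquad r(t)=\frac1{\Gamma(\gamma)}\int_0^1\theta^{\gamma-1}\chi(t+\theta(1-t))\,d\theta\in\mathbb P_M.$$
Hölder's inequality gives $\|\phi\|_\infty\le C\|\chi\|_p$ for each fixed $p>1/\gamma$. Also $\|\chi\|_{2/\gamma}\le\|\chi\|_\infty^{1-\gamma}$. Therefore
$$\|r\|_\infty\le CN,\qquad\|\phi\|_\infty\le CN^{1-\gamma},\qquad\|\phi\|_\infty\le C\ \text{ if }\gamma>\tfrac12.\tag{21}$$
Since $\psi(0)=0$,
$$\int_0^1(X-I^\gamma\tilde v)\chi\,dt=E(\psi\phi)-w_0v_0\phi(0)+\int_0^1\tilde v(\tilde\phi-\phi)\,dt.\tag{22}$$
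The middle term is $O(N^{-\gamma})$, because $w_0|v_0|\le\sqrt{w_0}\le1/N$.

For the last term, note that $w_k\int_{\Delta_k}\sigma^{\gamma-1}\,dt\le CN^{-2}$. For $k=0,N$ this follows from $w_k=1/\nu$. On the other cells $\sigma\ge cN^{-2}$, so (13) gives $\sigma^{\gamma-1}\le\sigma^{-1}\le C(Nw_k)^{-2}$. By the Cauchy–Schwarz inequality on each cell, and (20) with $\mu=\gamma-1$,
$$\|\tilde\phi-\phi\|_2^2\le CN^{-2}\int_0^1\sigma^{1-\gamma}\phi'^2\,dt\le CN^{-2\gamma}.$$
So the last term of (22) is also $O(N^{-\gamma})$.

*Step 3: the quadrature error.* In the formula
$$a^\gamma=\frac{\sin\pi\gamma}\pi\int_0^\infty\theta^{\gamma-1}\frac a{a+\theta}\,d\theta,$$
put $a=(1-t)/t$ and $\theta=(\zeta-1)/\zeta$. This gives, with a nonnegative integrand,
$$\Big(\frac{1-t}t\Big)^\gamma=\frac{\sin\pi\gamma}\pi\int_{\mathbb R\setminus[0,1]}\Big(\frac{\zeta-1}\zeta\Big)^\gamma\frac{1-t}{(\zeta-1)(\zeta-t)}\,d\zeta.$$
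Multiply by $Qr$, which vanishes at $t=0$, and apply (16) with $G=(1-t)Qr$. By Fubini's theorem and (15),
$$E(\psi\phi)=-\frac{\sin\pi\gamma}\pi\int_{\mathbb R\setminus[0,1]}\Big(\frac{\zeta-1}\zeta\Big)^\gamma S(\zeta)r(\zeta)K(\zeta)\,d\zeta.\tag{23}$$
We estimate the two half-lines separately. We use $w_j|P(t_j)|=\sqrt{w_j/\nu}$ and Bernstein's inequality $|G(\zeta)|\le e^{d\xi}\|G\|_\infty$ for $G\in\mathbb P_d$.

For $\zeta=1+s$, we have $|r(\zeta)|\le CNe^{M\xi}$ and, by (11),
$$|S(\zeta)|\le\nu^{-1/2}\Big(s^{-2}+\sum_{j<N}(1-t_j)^{-2}\Big)^{1/2}\le CN^{-1}(s^{-1}+N^2).$$
The integrand of (23) is thus at most $C(s^{\gamma-1}+N^2s^\gamma)e^{M\xi}|K|$ in modulus. By (17), this half-line contributes $O(N^{-2\gamma})$.

For $\zeta=-s$, apply Bernstein's inequality to $(1-t)r$, which is bounded by $\|\phi\|_\infty$ on $[0,1]$. We obtain
$$\Big(\frac{1+s}s\Big)^\gamma|r(-s)|\le s^{-\gamma}e^{(M+1)\xi}\|\phi\|_\infty.$$
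Moreover,
$$|S(-s)|\le\nu^{-1/2}\Big(\sum_{j=1}^Nt_j^{2\gamma-2}\Big)^{1/2}\le CN^{1-2\gamma}\Lambda,\qquad\Lambda^2=\sum_{j=1}^Nj^{4\gamma-4}.$$
By (17), this half-line contributes at most $CN^{-1}\Lambda\|\phi\|_\infty$. By (21), that is
$$O(N^{-\gamma})\ \text{ if }\gamma<\tfrac34,\qquad O(N^{-1}\sqrt{\log N})\ \text{ if }\gamma=\tfrac34,\qquad O(N^{2\gamma-5/2})\ \text{ if }\gamma>\tfrac34.$$
Hence (22) is $O(N^{-\kappa(\gamma)})$, uniformly in $\chi$. Together with Step 1, this proves (18) for $\gamma<1$.

*Step 4: the case $\gamma=1$.* Put
$$A=\Big(\sum_kw_k^3v_k^2\Big)^{1/2}\le C\min\{N^{-1}\|\tilde v\|_2,\ N^{-1/2}\|\tilde v\|_1\}.$$
For $\chi\in\mathbb P_{N-1}$ and $\phi(t)=\int_t^1\chi$, the quadrature is exact on $X'\phi$. Thus
$$\Big|\int_0^1(X-I^1\tilde v)\chi\,dt\Big|=\Big|\int_0^1\tilde v(\tilde\phi-\phi)\,dt\Big|\le\sum_kw_k^{3/2}|v_k|\,\|\chi\|_{L^2(\Delta_k)}\le A\|\chi\|_2.$$
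The part of $X-I^1\tilde v$ orthogonal to $\mathbb P_{N-1}$ has norm at most $N^{-1}(|X|_*+|I^1\tilde v|_*)$. By (13), $|I^1\tilde v|_*\le CNA$.

To bound $|X|_*$, write $X=W+aP$ with $W\in\mathbb P_{N-1}$. The quadrature is exact on $\sigma W'^2$, and $\sigma P'$ vanishes at the nodes. Hence
$$|X|_*^2=\sum_kw_k\sigma(t_k)v_k^2+\frac{\nu a^2}{2N+1}\le C(N^2A^2+Na^2).$$
Finally, $2a=\int_0^1X'P_{N-1}\,dt=\sum_kw_kv_kP_{N-1}(t_k)$. Since $|P_{N-1}|\le1$ and $\sum_kw_kP_{N-1}(t_k)^2=1/(2N-1)$, we get
$$|a|\le\min\{\|\tilde v\|_1,\ N^{-1/2}\|\tilde v\|_2\}.$$
These bounds and (14) prove both assertions for $\gamma=1$. □

## 5. Analyzing the feasibility of the discrete-time problem

A measurable control cannot simply be evaluated at the nodes. We select its values by the following result. Rounding a control so that accumulated errors stay of the order of the mesh size is a known idea; see [15, 16].

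**Lemma 5.1** (Bárány and Grinberg [3])**.** *Let $\mathcal C_0,\dots,\mathcal C_N$ be subsets of the unit ball of a norm on $\mathbb R^d$, with $0\in\operatorname{conv}\mathcal C_k$ for every $k$. Then one can choose a point from each $\mathcal C_k$ so that all partial sums have norm at most $2d$.*

We also use the elementary implication
$$\|e\|_\infty+N\|I^1e\|_\infty\le1\quad\Longrightarrow\quad\|I^\gamma e\|_\infty\le CN^{-\gamma}.\tag{24}$$
To see it, bound the integral over $t-s\le1/N$ directly and integrate by parts on the rest.

**Theorem 5.2** (Feasibility)**.** *There is $C_0$ with the following property. Let $N\ge N_0$, $\delta\ge C_0N^{-\kappa}$ and $R\ge R_0$. For every admissible $u$ with $|u|\le R_0$, the DT problem has a feasible point with $|\lambda-J(u)|\le CN^{-\kappa}$. At this point, the equations of order $\gamma_i<1$ have zero residual. In particular,*
$$\lambda_N^*\le J^*+CN^{-\kappa}.\tag{25}$$

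*Proof. Step 1: the controls.* Put $\mathbf x=\mathbf x[u]$ and $F(t)=\Phi(t,\mathbf x(t),u(t))$, so that $|F|\le C$. Group the cells into blocks $\Delta_0\cup\Delta_1$, $\Delta_2\cup\Delta_3$, and so on; the last block may be a single cell. Let $B_k$ be the block containing $\Delta_k$, and let $a_k$ be the mean of $F$ on $B_k$. Then $a_k\in\operatorname{conv}F(B_k)$.

Apply Lemma 5.1 to the sets
$$\Big\{\Big(w_k(F(s)-a_k),\ (-1)^k\sqrt{w_k/N}\,(F(s)-a_k)\Big):s\in B_k\Big\},$$
which lie in the ball of radius $C/N$ about 0. We obtain points $s_k\in B_k$. Put $\bar u_k=u(s_k)$ and $b_k=F(s_k)$. The bounds on the partial sums, with (12), give
$$\|I^1(\tilde b-\tilde a)\|_\infty\le C/N,\qquad|\ell(b-a)|\le C/N,$$
where $\ell$ acts on each component. The function $I^1(\tilde a-F)$ vanishes at the ends of the blocks. Since $a_k$ is constant on each block, (12) also gives $|\ell(a)|\le C/N$. Therefore
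$$\|I^1(\tilde b-F)\|_\infty\le C/N,\qquad|\ell(b)|\le C/N.\tag{26}$$
By the Hölder continuity of $\mathbf x$, we have $\|\tilde b-\Phi(\cdot,\mathbf x,\tilde u)\|_\infty\le CN^{-\kappa}$. With (24) and (26), this yields
$$\|\mathcal V_{\tilde u}\mathbf x-\mathbf x\|_\infty\le CN^{-\kappa}.\tag{27}$$

*Step 2: the states.* For $\mathbf X\in\mathbb P_N^{\,n+2}$, put $p_{i,k}=\Phi_i(t_k,\mathbf X(t_k),\bar u_k)$ and
$$v_{i,k}=\begin{cases}p_{i,k},&\gamma_i<1,\\ p_{i,k}-(-1)^k\ell(p_i),&\gamma_i=1.\end{cases}$$
In the second case $\ell(v_i)=0$. By Lemma 4.1, there is a unique $T\mathbf X\in\mathbb P_N^{\,n+2}$ with initial value $\mathbf a$ and $D^{\gamma_i}(T\mathbf X)_i(t_k)=v_{i,k}$ at the nodes used in (9). The map $T$ is continuous.

Let $d(\mathbf X)=\|\tilde{\mathbf X}-\mathbf x\|_{2,\beta}$. Then
$$\|\tilde v\|_2+|\ell(p)|\le C(1+d(\mathbf X)),\qquad\|\tilde p-\Phi(\cdot,\tilde{\mathbf X},\tilde u)\|_\infty\le C/N.$$
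By (12), the step function of $(-1)^k$ has a primitive of size $O(1/N)$, so (24) applies to it. Lemma 4.3 now gives
$$\|\widetilde{T\mathbf X}-\mathcal V_{\tilde u}\tilde{\mathbf X}\|_2\le CN^{-\kappa}(1+d(\mathbf X)).$$
By Lemma 3.1 and (27),
$$d(T\mathbf X)\le\tfrac12d(\mathbf X)+CN^{-\kappa}(1+d(\mathbf X))\le\tfrac34d(\mathbf X)+CN^{-\kappa}.$$
Thus, for a large constant $C'$, the map $T$ sends the compact convex set $\{d\le C'N^{-\kappa}\}$ into itself. This set is nonempty, since it contains the interpolant of $\mathbf x$. Brouwer's theorem gives a fixed point $\mathbf X$.

*Step 3: the constraints.* At the fixed point, $\|\tilde p-\tilde b\|_2\le CN^{-\kappa}$. The residual in (9) is zero if $\gamma_i<1$. Otherwise it equals
$$|\ell(p_i)|\le|\ell(b_i)|+C\|\tilde p-\tilde b\|_2\le CN^{-\kappa}.$$
So (9) holds if $C_0$ is large. By exactness of the quadrature and (26),
$$Y(1)=\int_0^1\tilde v_{n+1}\,dt=y(1)+O(N^{-\kappa}),$$
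and likewise $Z(1)=z(1)+O(N^{-\kappa})$. By (H2), the number $\lambda=Y(1)/Z(1)$ is defined and equals $J(u)+O(N^{-\kappa})$. Then (10) holds. All constants are independent of $u$, so (H3) gives (25). □

**Remark 5.3.** Smaller tolerances suffice in the smooth setting on which [19, Theorem 5.3] relies. Let all orders be one and $R=\infty$. Suppose that an optimal pair has $\mathbf x^*\in W^{q,\infty}$, $q\ge2$, and satisfies the differential equations at every $t$. Jackson's theorem gives $\mathbf X$ with $\mathbf X(0)=\mathbf a$ and $\|\mathbf X'-\dot{\mathbf x}^*\|_\infty=O(N^{1-q})$. This $\mathbf X$, with $\bar u_k=u^*(t_k)$ and $\lambda=J^*$, is feasible for $\delta=(N-1)^{3/2-q}$ and large $N$. So (25) holds there too. Below, the lower bound on $\delta$ is used only through (25).

## 6. Convergence of the method

We compare each discrete feasible point with the exact trajectory generated by its own control $\tilde u$. For such a point, define
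$$\eta=\delta+N^{-\kappa}(1+\|\tilde u\|_2),\qquad\|\tilde u\|_2^2=\sum_kw_k|\bar u_k|^2.\tag{28}$$

**Lemma 6.1.** *Let $N\ge N_0$ and $0\le\delta\le1$. Let $(\mathbf X,\bar u,\lambda)$ be feasible, and write $\mathbf x[\tilde u]=(x,y,z)$. Then*
$$\|\mathbf X-\mathbf x[\tilde u]\|_2+|Y(1)-y(1)|+|Z(1)-z(1)|\le C\eta.\tag{29}$$
*There is $c_0\in(0,1]$ such that, if $\eta\le c_0$ and $\lambda\le J^*+1$, then*
$$|\lambda|\le C,\qquad|\lambda-J(\tilde u)|\le C\eta.\tag{30}$$
*If all orders are one, these statements also hold with $\eta$ replaced by*
$$\eta'=\delta+N^{-1/2}(1+\|\tilde u\|_1).$$

*Proof.* Let $v_{i,k}=D^{\gamma_i}\mathbf X_i(t_k)$, except that $v_{i,0}=\Phi_i(0,\mathbf X(0),\bar u_0)$ when $\gamma_i<1$. By (9) and (H1),
$$\|\tilde v-\Phi(\cdot,\tilde{\mathbf X},\tilde u)\|_\infty\le2\delta+C/N.\tag{31}$$
Put $d=\|\tilde{\mathbf X}-\mathbf x[\tilde u]\|_2$. By (6),
$$\|\tilde v\|_p\le C(1+\|\tilde u\|_p+d),\qquad p=1,2.$$
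From (5), (10), (18) and (31),
$$d\le C\|\tilde{\mathbf X}-\mathcal V_{\tilde u}\tilde{\mathbf X}\|_2\le C\eta+CN^{-\kappa}d.$$
Hence $d\le C\eta$ for $N\ge N_0$. Then (18) also gives $\|\tilde{\mathbf X}-\mathbf X\|_2\le C\eta$. Since $Y(1)=Y(0)+\int_0^1\tilde v_{n+1}\,dt$, (31) gives $|Y(1)-y(1)|\le C\eta$. The same argument applies to $Z$, which proves (29).

By (10) and (29), $|y(1)-\lambda z(1)|\le C\eta(1+|\lambda|)$. Division by $z(1)\ge\varepsilon$ gives
$$|J(\tilde u)-\lambda|\le C'\eta(1+|\lambda|).$$
If $C'\eta\le1/2$, then $\lambda\ge J^*-(1+|\lambda|)/2$, so $\lambda\ge-2|J^*|-1$. With $\lambda\le J^*+1$, this proves (30).

When all orders are one, use the last assertion of Lemma 4.3 in place of (18). The same argument then gives the statements with $\eta'$. □

**Theorem 6.2** (Convergence)**.** *Assume (H1)–(H3). Let $N\ge N_0$, $\delta\ge C_0N^{-\kappa}$ and $R_0\le R\le\infty$.*

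*(i) Every optimal solution $(\mathbf X,\bar u,\lambda_N^*)$ of the DT problem with $\eta\le c_0$ satisfies*
$$|\lambda_N^*-J^*|+\big(J(\tilde u)-J^*\big)+\|\mathbf X-\mathbf x[\tilde u]\|_2\le C\big(\delta+N^{-\kappa}(1+\|\tilde u\|_2)\big).\tag{32}$$

*(ii) If $\delta+(1+R)N^{-\kappa}\le c_0$, then optimal solutions exist. For each of them, the left side of (32) is at most $C(\delta+(1+R)N^{-\kappa})$.*

*(iii) If $U$ is bounded, $R=\infty$ and $\delta\le c_0/2$, then optimal solutions exist. For each of them, the left side of (32) is at most $C(\delta+N^{-\kappa})$.*

*Proof.* By (25), $\lambda_N^*<J^*+1$. So (30) and (25) give
$$J^*\le J(\tilde u)\le\lambda_N^*+C\eta\le J^*+C'\eta.$$
With (29), this proves (i).

In (ii), every feasible point has $\eta\le c_0$. The set of feasible points with $\lambda\le J^*+1$ is nonempty and closed, and it is bounded by (10), (29) and (30). Hence the minimum is attained, and (i) applies.

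For (iii), apply (ii) with a fixed $R\ge R_0$ so large that $|u|\le R$ on $U$. □

**Corollary 6.3.** *Let $C_0N^{-\kappa}\le\delta_N\to0$ and $R=\infty$. Suppose that, along a sequence of degrees, there are optimal solutions with $\|\tilde u_N\|_2=o(N^\kappa)$. Then, along that sequence, $\lambda_N^*\to J^*$ and $J(\tilde u_N)\to J^*$. If $\tilde u_N$ converges in $L^2$ to an admissible control $u$, then $u$ is optimal and $\mathbf X_N\to\mathbf x[u]$ in $L^2$.*

*Proof.* Apply (32). By (6) and (H2), both $\mathbf x[u]$ and $J(u)$ are continuous in $u$ for the $L^2$ norm. □

By Remark 5.3, the corollary also holds for the tolerances of [19] in the smooth setting used there. Under Assumption 1 of [19], the control interpolants converge uniformly along a subsequence. The step functions $\tilde u_N$ then converge uniformly to the same limit, and in particular they are bounded. Thus the corollary contains [19, Theorem 6.1], while convergence of the cost needs only $\|\tilde u_N\|_2=o(N)$.

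For ordinary dynamics, a condition on the data can replace the growth condition, even when $U=\mathbb R^m$.

**Theorem 6.4.** *Assume (H1)–(H3), let all orders be one, and let $R=\infty$. Suppose that $g\ge g_0>0$ and that, for some $c_1,C_1>0$,*
$$\int_0^1(f-J^*g)(t,x,u)\,dt\ge c_1\|u\|_1-C_1\tag{33}$$
*along every admissible trajectory. Then there is $c_2>0$ such that, for $N\ge N_0$ and $C_0/N\le\delta\le c_2$, the DT problem has an optimal solution. For every optimal solution, the left side of (32) is at most $C(\delta+N^{-1/2})$.*

*Proof.* Let $0<\theta\le1$, and consider a feasible point with $\lambda\le J^*+\theta$. By (9), (10) and exactness of the quadrature, $Z(1)\ge g_0-3\delta>0$. Hence
$$Y(1)\le(J^*+\theta)Z(1)+\delta.$$
By (6), $z(1)\le C(1+\|\tilde u\|_1)$. So (33) and (29), the latter with $\eta'$, give
$$c_1\|\tilde u\|_1-C_1\le\theta z(1)+C\eta'\le C(\theta+\delta+N^{-1/2})(1+\|\tilde u\|_1).$$
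Fix $\theta$ and $c_2$ small and $N_0$ large. Then $\|\tilde u\|_1\le C$. After decreasing $c_2$ and increasing $N_0$, we also have
$$\eta'\le C(\delta+N^{-1/2})\le c_0.$$

The set of feasible points with $\lambda\le J^*+\theta$ is nonempty by (25). It is closed, and it is bounded by Lemma 6.1 and the bound on $\|\tilde u\|_1$. So the minimum is attained. The estimate follows as in Theorem 6.2(i), with $\eta'$ in place of $\eta$. □

Condition (33) holds, for instance, if $g$ is bounded and $f\ge c|u|-C$. Theorem 6.4 covers the unmodified scheme of [19] with $\delta=(N-1)^{-1/2}$, and gives the error $O(N^{-1/2})$.

**Remark 6.5.** If $\gamma_1,\dots,\gamma_n<1$, the tolerance is needed only for $Y$ and $Z$. One may drop these two polynomials and define $Y(1)$ and $Z(1)$ as the LGL sums of $f$ and $g$. Theorem 6.2 then holds with $\delta=0$, with $X$ and $x$ in place of the extended states. Indeed, the point constructed in Theorem 5.2 solves the remaining equations exactly, and its two sums are $y(1)+O(N^{-\kappa})$ and $z(1)+O(N^{-\kappa})$. The proof of Lemma 6.1 applies to $X$ alone, because $\Phi$ does not depend on $y$ or $z$.

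## 7. An example showing sharpness

Fix $\gamma\in(0,1]$, and let $n=m=2$, $U=\mathbb R^2$ and $\alpha=0$. Consider
$$D^\gamma x_1=u_1,\quad D^\gamma x_2=|u_1|,\quad f=-\min\{|u_2|,\,(|x_1|-x_2)_+\},\quad g=1.\tag{34}$$
The data are globally Lipschitz. The kernel of $I^\gamma$ is positive, so $|x_1|\le x_2$ on every trajectory. Hence $J^*=0$ and (H1)–(H3) hold. The control $u=0$ is optimal and has a polynomial trajectory.

**Theorem 7.1.** *For problem (34), there are $c>0$ and $N_0$ such that*
$$\lambda_N^*\le J^*-cRN^{-\kappa(\gamma)}\qquad\text{for all }N\ge N_0,\ \delta\ge0,\ 0<R\le\infty.$$

*Proof.* Write $\kappa=\kappa(\gamma)$. The functions $h$ and $f$ are positively homogeneous in $(x,u)$. It therefore suffices to find a feasible point for $\delta=0$ with $|\bar u_k|\le C$ and $\lambda\le-cN^{-\kappa}$. We use a control that acts late and changes the discrete state at earlier nodes.

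*Step 1: a family of discrete states.* Choose sets $A_0,A_1,A_2$, each of $2L$ consecutive indices with $L\asymp N$, whose nodes lie in $[0.55,0.6]$, $[0.7,0.75]$ and $[0.85,0.9]$ respectively. At these nodes $w_j\asymp N^{-1}$ and $|P(t_j)|\asymp N^{-1/2}$. Given signs $\theta_j=\pm1$, put
$$v_j=\frac{\theta_jN^{-3/2}t_j^{1-\gamma}}{w_jP(t_j)}\quad(j\in A_1\cup A_2),\qquad v_j=0\quad\text{otherwise}.$$
Then $|v_j|\le C$. Let $X$ be the polynomial of Lemma 4.1(i) with $X(0)=0$. By (15),
$$D^\gamma X=t^{1-\gamma}b(t)P'(t),\qquad b(t)=(1-t)N^{-3/2}\sum_{j\in A_1\cup A_2}\frac{\theta_jt_j}{t_j-t}.$$
Put $B=\|b\|_{C^2[0,0.6]}\le CN^{-1/2}$, and let $k\in A_0$.

Suppose first that $\gamma=1$ and $b(0)=0$. Then $X'(0)=0=v_0$, so the equation at $t_0$ holds as well. Two integrations by parts, with (7) and $|\omega|\le N$, give
$$X(t_k)=b(t_k)P(t_k)-\nu^{-1}\int_0^{t_k}b''\omega\,ds=b(t_k)P(t_k)+O(B/N).\tag{35}$$

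Suppose now that $\gamma<1$. Put $G(s)=(t_k-s)^{\gamma-1}s^{1-\gamma}b(s)$. Integration by parts gives
$$\Gamma(\gamma)X(t_k)=\int_0^{t_k}\big(P(t_k)-P(s)\big)G'(s)\,ds,$$
$$G'(s)=(1-\gamma)t_k(t_k-s)^{\gamma-2}s^{-\gamma}b(s)+(t_k-s)^{\gamma-1}s^{1-\gamma}b'(s).$$
By the bound for $P$ in (11), the term containing $b'$ contributes $O(BN^{-1/2})$. On $[0,1/2]$ we have $(t_k-s)^{\gamma-2}b(s)=t_k^{\gamma-2}b(0)+O(Bs)$. Using (11) again, we obtain
$$\Gamma(\gamma)X(t_k)=H_k-(1-\gamma)t_k^{\gamma-1}b(0)\mu_N+O(BN^{-1/2}),\tag{36}$$
where
$$H_k=(1-\gamma)t_k\int_{1/2}^{t_k}\big(P(t_k)-P(s)\big)(t_k-s)^{\gamma-2}s^{-\gamma}b(s)\,ds$$
and, by Rodrigues' formula,
$$\mu_N=\int_0^1s^{-\gamma}P(s)\,ds=(-1)^N\frac{\Gamma(1-\gamma)\Gamma(N+\gamma)}{\Gamma(\gamma)\Gamma(N+2-\gamma)},\qquad|\mu_N|\asymp N^{2\gamma-2}.$$

By (7) and (11), $|P'|\le CN^{1/2}$ on $[0.5,0.6]$. So $|P(t_k)-P(s)|\le CN^{-1/2}\min\{1,N(t_k-s)\}$ for $s\in[1/2,t_k]$, and
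$$|H_k|\le CBN^{1/2-\gamma}.\tag{37}$$
If $b\ge cN^{-1/2}$ on $[0.5,0.6]$, we also have
$$|H_k|\ge cN^{-\gamma}.\tag{38}$$
Indeed, $|P(s)|\le|P(t_k)|$ on $[1/2,t_k]$, so the integrand has constant sign. The bound for $P'$ shows that $P$ keeps the sign of $P(t_{k-1})$ on $[t_{k-1},t_{k-1}+c/N]$. On that interval $|P(t_k)-P(s)|\ge cN^{-1/2}$ and $t_k-s\le C/N$, which gives (38).

*Step 2: the state $X_1$.* Suppose that $\gamma\le5/6$ or $\gamma=1$. Take $\theta_j=1$ on $A_1$ and $\theta_j=-1$ on $A_2$. Then $b(0)=0$, and for $t\in[0.5,0.6]$,
$$b(t)=\sigma(t)N^{-3/2}\sum_j\frac{\theta_j}{t_j-t}\ge cN^{-1/2}.$$
By (35), or by (36) and (38), we get $|X(t_k)|\ge cN^{-\gamma}$.

If $5/6<\gamma<1$, take all $\theta_j=1$. Then $b(0)\asymp N^{-1/2}$, and (36) and (37) give
$$|X(t_k)|\ge cN^{2\gamma-5/2}-CN^{-\gamma}\ge c'N^{2\gamma-5/2}.$$

In either case, call this polynomial $X_1$ and set $\bar u_{1,j}=v_j$. Then $|X_1(t_k)|\ge cN^{-\kappa}$ for $k\in A_0$.

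*Step 3: the state $X_2$.* The data $|\bar u_{1,j}|$ correspond to the alternating signs $\theta_j=\operatorname{sign}P(t_j)$. Pairing consecutive terms gives $b(0)=0$ and $B\le CN^{-3/2}$. By (35)–(37), the resulting polynomial satisfies $|X_2(t_k)|\le CN^{-1-\gamma}$. Hence
$$|X_1(t_k)|-X_2(t_k)\ge cN^{-\kappa},\qquad k\in A_0.$$

*Step 4: the cost.* Put $\bar u_{2,k}=c'N^{-\kappa}(Nw_k)^{-1/2}$ for $k\in A_0$, and $\bar u_{2,k}=0$ otherwise. For small $c'$, the nodal values of $f$ are $-\bar u_{2,k}$. The functional $\ell$ vanishes on them, because $A_0$ consists of an even number of consecutive indices. By Lemma 4.1(ii), there is $Y\in\mathbb P_N$ with $Y(0)=0$ and $Y'(t_k)=-\bar u_{2,k}$ for all $k$. With $Z(t)=t$ and
$$\lambda=Y(1)=-\sum_{k\in A_0}w_k\bar u_{2,k}\le-cN^{-\kappa},$$
all the equations hold exactly. □

The theorem has three consequences.

1. With $U=[-1,1]^2$, which amounts to $R=1$, the cost error is at least $cN^{-\kappa(\gamma)}$ for every tolerance. So the exponent in Theorem 6.2 is sharp.
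2. If $R_N\ne o(N^{\kappa(\gamma)})$, then $\lambda_N^*$ does not tend to $J^*$. For $R_N=c'N^{\kappa(\gamma)}$ with $c'$ small and $C_0N^{-\kappa}\le\delta_N\to0$, optimal solutions exist by Theorem 6.2(ii). Their controls are $O(N^{\kappa(\gamma)})$, yet their values stay away from $J^*$.
3. For $\gamma=1$ and $R=\infty$, both the exact and the relaxed DT problems of [19] are unbounded below for all large $N$. So Assumption 1 of [19] cannot be deleted without a substitute.

## 8. Conclusions

We proved an error bound for global minimizers of the Legendre pseudospectral discretization of CTNFP problems satisfying (H1)–(H3). It covers ordinary dynamics and Caputo dynamics of constant orders in $(0,1)$, and it requires neither smooth nor unique optimal controls. The uniform convergence assumed in [19] is replaced by a growth condition on the discrete controls. That condition is automatic for bounded control sets, and it is unnecessary under the hypotheses of Theorem 6.4. The example shows that the growth condition and the exponent $\kappa(\gamma)$ are sharp for every $\gamma\in(0,1]$. Dynamics of variable order, also proposed in [19], are not covered by our arguments.
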